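# A Short Proof of the Generalization Error Formula for Distributed Continual Learning with CoCoA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression tasks that are learnt one after another by CoCoA, a distributed algorithm that splits the features among the nodes of a network. Hellkvist, Özçelikkale and Ahlén found the exact expected generalization error of this scheme for Gaussian regressors. We give a short, self-contained proof of their theorem. Given the past, each node solves an ordinary least-squares problem in which the rest of the network acts as white noise. The mean and the mean squared length of this local solution suffice to derive the formula, so no block matrix expectations or means of inverse Wishart matrices are needed. The argument also determines the error when a local system is square or nearly square, where the original expression can be indeterminate.

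## I. Introduction

A continual learner sees one task at a time and is evaluated on all of them. Linear regression is one of the few settings where its performance can be analyzed in detail. For a centralized learner, forgetting on the training data is studied in [2], the generalization error under Gaussian regressors in [3], and regularized updates in the high-dimensional limit in [4].

In CoCoA [5], each node is responsible for one block of the unknown vector. Its generalization error on a single task is studied in [6], [7], and its iterates over a sequence of tasks in [8]. The main theorem of Hellkvist, Özçelikkale and Ahlén [1, Theorem 1] gives the exact error over such a sequence. It allows arbitrary task parameters, sample sizes, noise levels and block sizes, provided that the local models are overparameterized or that one iteration is run per task.

The proof in [1], which is the only one we know of, works with the random transition matrix of the whole network. It uses six lemmas. One of these lists nine matrix expectations and relies on the mean of the generalized inverse of a possibly singular Wishart matrix [9]. Here we study the update of one node instead. **This paper makes two contributions:**

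- We derive the theorem from one elementary identity (Lemma 1) by expanding a square and summing over the tasks. Appendices A and B contain the whole argument for the cases proved in [1].
- We use the same identity to cover nodes whose number of unknowns is within one of the sample size (Appendix C). These cases appear in the statement of [1, Theorem 1] through infinite coefficients, but are excluded from [1, Lemma 4], on which its proof rests.

The tools are known. Treating unmodelled features as noise is the approach of Breiman and Freedman [10] and of Belkin, Hsu and Xu [11], and Lemma 1 is a small variation on their risk calculation. The analogy between that problem and CoCoA is noted in [6], although the proof there uses block matrices. We evaluate one constant through the negative second moment identity [12, Lemma A.4], whose short proof we include. Norms with recursively changing weights are standard in adaptive filtering [13] and are also used in [1].

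Section II describes the setting and Section III states the results. Section IV compares the two proofs, and Section V concludes. The proofs are in the Appendix.

**Notation:** We write $A^+$ for the Moore–Penrose pseudoinverse and $\|A\|_F$ for the Frobenius norm. For a symmetric, possibly indefinite, matrix $M$, we put $\langle a,b\rangle_M=a^\top Mb$ and $\|a\|_M^2=a^\top Ma$. The matrix $\operatorname{diag}\{c_k\}$ is block diagonal with blocks $c_1I_{p_1},\dots,c_KI_{p_K}$. Empty products equal the identity, and $0\cdot\infty=0$.

## II. Problem Statement

### A. Tasks

For $t=1,\dots,T$, task $t$ has a fixed parameter $w_t^*\in\mathbb R^p$ and supplies $n_t\ge1$ observations

$$y_t=A_tw_t^*+z_t,\qquad A_t\in\mathbb R^{n_t\times p}.\tag{1}$$

**Assumption 1.** *The entries of each $A_t$ are i.i.d. $\mathcal N(0,1)$, and $z_t\sim\mathcal N(0,\sigma_t^2I_{n_t})$ with $\sigma_t\ge 0$. All these matrices and vectors are mutually independent.*

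### B. Performance Metric

Let $\hat w_t$ be the estimate after $t$ tasks. Its mean squared prediction error on a fresh sample from task $i$ is $\|\hat w_t-w_i^*\|^2+\sigma_i^2$. Averaging over the training data and over all $T$ tasks gives the expected generalization error

$$G_T(\hat w_t)=\frac1T\sum_{i=1}^T\Big(\mathbb E\|\hat w_t-w_i^*\|^2+\sigma_i^2\Big).\tag{2}$$

### C. Continual Learning with CoCoA

There are $K$ nodes. Node $k$ holds $p_k\ge1$ coordinates, where $\sum_kp_k=p$, together with the matching columns $A_{t,[k]}$ of $A_t$. The subscript $[k]$ marks the quantities of node $k$.

Set $\hat w_0=0$. On task $t$, the algorithm starts from $\hat w^{(0)}=\hat w_{t-1}$ and $v_{[k]}^{(0)}=KA_{t,[k]}\hat w_{[k]}^{(0)}$. For $m=1,\dots,T_c$ it computes

$$\begin{aligned}
\bar v^{(m)}&=\frac1K\sum_{k=1}^Kv_{[k]}^{(m-1)},&
\Delta_{[k]}^{(m)}&=\frac1KA_{t,[k]}^+\big(y_t-\bar v^{(m)}\big),\\
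\hat w_{[k]}^{(m)}&=\hat w_{[k]}^{(m-1)}+\Delta_{[k]}^{(m)},&
v_{[k]}^{(m)}&=\bar v^{(m)}+KA_{t,[k]}\Delta_{[k]}^{(m)},
\end{aligned}\tag{3}$$

and it returns $\hat w_t=\hat w^{(T_c)}$. This is [1, Algorithm 1].

## III. Generalization Error

### A. Preliminaries

**Assumption 2.** *Either $T_c=1$, or $p_k\ge n_t$ for all $t$ and $k$.*

This includes both regimes of [1], which are $T_c=1$ and $p_k>n_t+1$.

Only the first iteration matters, as observed in [8]. Indeed, if $p_k\ge n_t$ for all $k$, then $A_{t,[k]}A_{t,[k]}^+=I$ almost surely. Hence (3) gives $v_{[k]}^{(m)}=y_t$ for $m\ge1$, and so $\Delta_{[k]}^{(m)}=0$ for $m\ge2$. Since $\bar v^{(1)}=A_t\hat w_{t-1}$, in both regimes we have, almost surely,

$$\hat w_{t,[k]}=\hat w_{t-1,[k]}+\frac1KA_{t,[k]}^+\big(y_t-A_t\hat w_{t-1}\big).\tag{4}$$

For a system with $n$ equations and $q$ unknowns, define

$$r=\frac{\min(n,q)}{q},\qquad
\gamma=\begin{cases}\dfrac{\min(n,q)}{|n-q|-1},&|n-q|\ge2,\\[2mm]+\infty,&|n-q|\le1.\end{cases}\tag{5}$$

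We write $r_{t,k}$ and $\gamma_{t,k}$ for the values at $(n,q)=(n_t,p_k)$.

**Lemma 1.** *Let $A\in\mathbb R^{n\times q}$ have i.i.d. $\mathcal N(0,1)$ entries. Let $\xi$ be independent of $A$, with mean zero and covariance $s^2I_n$. Fix $d\in\mathbb R^q$ and put $x=A^+(Ad+\xi)$. Then, for every $b\in\mathbb R^q$,*

$$\mathbb E\|b+x\|^2=(1-r)\|b\|^2+r\|b+d\|^2+\gamma s^2.\tag{6}$$

*In particular, if $\gamma<\infty$, then*

$$\mathbb Ex=rd,\qquad \mathbb E\|x\|^2=r\|d\|^2+\gamma s^2.\tag{7}$$

Proof: Given in Appendix A. The case $b=-d$ is the calculation behind [11, Theorem 1].

### B. Main Result

Fix $t\in\{1,\dots,T\}$, and set $w_0^*=0$, $r_{0,k}=K$ and $h_{t+1,k}=1$. For $\tau=t,\dots,1$, let

$$h_{\tau,k}=\frac{h_{\tau+1,k}\big(K^2+r_{\tau,k}(1-2K)\big)+\sum_{l\ne k}h_{\tau+1,l}\gamma_{\tau,l}}{K^2}.\tag{8}$$

Put $H_\tau=\operatorname{diag}\{h_{\tau,k}\}$ and, for $0\le j<\tau\le t$,

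$$R_\tau=\operatorname{diag}\left\{\frac{h_{\tau+1,k}r_{\tau,k}+\sum_{l\ne k}h_{\tau+1,l}\gamma_{\tau,l}}{K^2}\right\},\qquad
\nu_\tau=\frac{\sigma_\tau^2}{K^2}\sum_{k=1}^Kh_{\tau+1,k}\gamma_{\tau,k},\tag{9}$$

$$Q_{\tau,j}=\operatorname{diag}\left\{\frac{h_{\tau+1,k}r_{\tau,k}(K-1)-\sum_{l\ne k}h_{\tau+1,l}\gamma_{\tau,l}}{K^2}\cdot\frac{r_{j,k}}{K}\prod_{m=j+1}^{\tau-1}\Big(1-\frac{r_{m,k}}K\Big)\right\}.\tag{10}$$

These are the coefficients of [1], with their dependence on $t$ left implicit.

**Theorem 1** (cf. [1, Theorem 1]). *Under Assumptions 1 and 2,*

$$G_T(\hat w_t)=\frac1T\sum_{i=1}^T\Big(\|w_i^*\|_{H_1}^2+\phi_i+\sigma_i^2\Big),\tag{11}$$

*where*

$$\phi_i=\sum_{\tau=1}^t\bigg(\|w_\tau^*-w_i^*\|_{R_\tau}^2+\nu_\tau+2\sum_{j=0}^{\tau-1}\big\langle w_\tau^*-w_i^*,\,w_j^*-w_i^*\big\rangle_{Q_{\tau,j}}\bigg).\tag{12}$$

*If some $\gamma_{\tau,k}$ are infinite, then (11) holds in the following sense. When each of them is replaced by $L>0$, the right-hand side is nondecreasing in $L$ and tends to $G_T(\hat w_t)\in[0,\infty]$ as $L\to\infty$.*

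Proof: Appendix B treats finite coefficients, and Appendix C treats infinite ones.

**Remark 1.** For $K=1$, every $Q_{\tau,j}$ vanishes. With equal sample sizes $n<p-1$, equal noise levels and $t=T$, we recover the centralized generalization error of [3, Theorem 4.1], up to the additive noise variance.

### C. Square and Nearly Square Local Systems

Suppose that $K\ge2$, and that some task $\tau\le t$ has $\sigma_\tau>0$ and $|p_k-n_\tau|\le1$ for some $k$. Then $G_T(\hat w_t)=\infty$, as shown at the end of Appendix C. Without noise the error can be finite, so the infinite terms in (11) cannot be evaluated separately.

**Example 1.** Take $K=T=2$, $t=1$, $n_1=p_1=p_2=1$, $\sigma_1=\sigma_2=0$, $w_1^*=0$ and $w_2^*\ne0$. Read literally, (11) has the form $\infty-\infty$. With $L$ in place of $\infty$, we get $H_1=R_1=\frac{1+L}4I$ and $Q_{1,0}=\frac{1-L}4I$. Thus $H_1+R_1+2Q_{1,0}=I$, and (11) gives $\|w_2^*\|^2/2$ for every $L$. This is the correct value, since $\hat w_1=0$.

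## IV. Discussions

Let $e_\tau=\hat w_\tau-w_i^*$ and $u_\tau=w_\tau^*-w_i^*$. The proof in [1] starts from

$$e_\tau=P_\tau e_{\tau-1}+\bar A_\tau A_\tau u_\tau+\bar A_\tau z_\tau,$$

where $\bar A_\tau$ stacks the matrices $A_{\tau,[k]}^+/K$ and $P_\tau=I-\bar A_\tau A_\tau$. Squaring term by term in a weighted norm calls for the means of

$$P_\tau^\top HP_\tau,\qquad A_\tau^\top\bar A_\tau^\top H\bar A_\tau A_\tau,\qquad A_\tau^\top\bar A_\tau^\top HP_\tau,\qquad \bar A_\tau^\top H\bar A_\tau,$$

including their off-diagonal blocks. The recursion is then unrolled through ordered products of the random matrices $P_\tau$.

Our proof shares with [1] the weights $H_\tau$ and a recursion for the mean error, both of which are visible in the formula itself. It avoids the matrix calculations for two reasons.

First, the update depends on $e_{\tau-1}$ and $u_\tau$ only through $d=u_\tau-e_{\tau-1}$. Hence only one quadratic form, $\|d\|^2_{R_\tau}$, has to be computed. The matrices $H_\tau$ and $Q_{\tau,j}$ then arise from deterministic algebra with diagonal matrices.

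Second, once $d$ is fixed, the other $K-1$ blocks and the measurement noise merge into one white noise vector. No off-diagonal blocks appear, and the only inverse moment required is the number $\mathbb E\|A^+\|_F^2$. This number is unchanged by transposition, so tall and wide systems are handled together and singular Wishart matrices play no role.

The proof also shows how little of the Gaussian model is used. Let $T_c=1$, and let the regressor entries be i.i.d., symmetric about zero and of unit variance. Redefine $r_{\tau,k}=\mathbb E[\operatorname{rank}A_{\tau,[k]}]/p_k$ and $\gamma_{\tau,k}=\mathbb E\|A_{\tau,[k]}^+\|_F^2$ for $\tau\ge1$, and suppose that the latter are finite. The first paragraph of Appendix A and all of Appendix B still apply, so (11) remains exact with these constants.

## V. Conclusions

The generalization error formula of [1] follows from two moments of a single node's least-squares update. The identity that supplies these moments has only nonnegative terms, and therefore also settles the cases with infinite coefficients. As in [1], repeated iterations on underparameterized local models are not covered, because later iterates depend on the regressors used to update them.

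## Appendix

### A. Proof of Lemma 1

Let $\Pi=A^+A$, the orthogonal projection onto the row space of $A$. Then $x=\Pi d+A^+\xi$, and averaging over $\xi$ gives

$$\mathbb E\big[\|b+x\|^2\,\big|\,A\big]=\|b\|^2+(2b+d)^\top\Pi d+s^2\|A^+\|_F^2.\tag{13}$$

The law of $A$ is unchanged when a column changes sign or the columns are permuted. Hence $\mathbb E\Pi$ is diagonal with equal diagonal entries. Its trace is the expected rank of $A$, so $\mathbb E\Pi=rI_q$. Since $(2b+d)^\top d=\|b+d\|^2-\|b\|^2$, we obtain (6) once we know that $\mathbb E\|A^+\|_F^2=\gamma$. For finite $\gamma$, comparing the linear and constant terms in $b$ then gives (7).

To compute $\mathbb E\|A^+\|_F^2$, transpose if necessary so that $n\le q$. Then $AA^+=I_n$ almost surely. The $j$th column of $A^+$ thus lies in the row space of $A$, has inner product one with row $j$, and is orthogonal to the other rows. It therefore equals $a/\|a\|^2$, where $a$ is the component of row $j$ orthogonal to the other rows. Given those rows, $a$ is standard Gaussian in a space of dimension $q-n+1$. Summing over the $n$ columns,

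$$\mathbb E\|A^+\|_F^2=n\,\mathbb E\big[1/\chi^2_{q-n+1}\big]=\gamma,$$

because $\mathbb E[1/\chi_m^2]$ is $1/(m-2)$ for $m\ge3$ and infinite for $m=1,2$. $\square$

### B. Proof of Theorem 1: Finite Coefficients

Fix $i$, and put $e_\tau=\hat w_\tau-w_i^*$ and $u_\tau=w_\tau^*-w_i^*$, so that $e_0=u_0=-w_i^*$. Let $D_\tau=\operatorname{diag}\{r_{\tau,k}/K\}$ and $C_\tau=H_{\tau+1}D_\tau-R_\tau$. Then $D_0=I$, and the definitions (8) and (10) read

$$H_\tau=H_{\tau+1}(I-2D_\tau)+R_\tau,\qquad Q_{\tau,j}=C_\tau D_j\prod_{m=j+1}^{\tau-1}(I-D_m).\tag{14}$$

*One node.* Let $\mathbb E'$ denote expectation given the tasks before $\tau$. Under this conditioning, $d=w_\tau^*-\hat w_{\tau-1}=u_\tau-e_{\tau-1}$ is fixed. By (1) and (4), the increment $\delta=e_\tau-e_{\tau-1}$ satisfies

$$K\delta_{[k]}=A_{\tau,[k]}^+\big(A_{\tau,[k]}d_{[k]}+\xi_k\big),\qquad \xi_k=z_\tau+\sum_{l\ne k}A_{\tau,[l]}d_{[l]}.\tag{15}$$

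Here $\xi_k$ is independent of $A_{\tau,[k]}$, with mean zero and covariance $s_k^2I$, where $s_k^2=\sigma_\tau^2+\sum_{l\ne k}\|d_{[l]}\|^2$. Applying (7) to each node gives

$$\mathbb E'\delta=D_\tau d,\qquad
\mathbb E'\|\delta\|_{H_{\tau+1}}^2=\sum_{k=1}^K\frac{h_{\tau+1,k}}{K^2}\Big(r_{\tau,k}\|d_{[k]}\|^2+\gamma_{\tau,k}s_k^2\Big)=\|d\|_{R_\tau}^2+\nu_\tau.\tag{16}$$

The last equality collects the coefficient of each $\|d_{[k]}\|^2$ and uses (9). Dependence between the nodes is irrelevant, as $H_{\tau+1}$ is diagonal. By induction, (16) also shows that every $e_\tau$ is square integrable.

*One task.* Expanding the square of $e_\tau=e_{\tau-1}+\delta$ and using (16), then (14), we get

$$\begin{aligned}
\mathbb E'\|e_\tau\|_{H_{\tau+1}}^2
&=\|e_{\tau-1}\|_{H_{\tau+1}}^2+2\langle e_{\tau-1},u_\tau-e_{\tau-1}\rangle_{H_{\tau+1}D_\tau}+\|u_\tau-e_{\tau-1}\|_{R_\tau}^2+\nu_\tau\\
&=\|e_{\tau-1}\|_{H_\tau}^2+\|u_\tau\|_{R_\tau}^2+\nu_\tau+2u_\tau^\top C_\tau e_{\tau-1}.
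\end{aligned}\tag{17}$$

*All tasks.* Take expectations in (17) and sum over $\tau=1,\dots,t$. The sum telescopes and $H_{t+1}=I$, so

$$\mathbb E\|e_t\|^2=\|w_i^*\|_{H_1}^2+\sum_{\tau=1}^t\Big(\|u_\tau\|_{R_\tau}^2+\nu_\tau+2u_\tau^\top C_\tau\,\mathbb Ee_{\tau-1}\Big).\tag{18}$$

The first identity in (16) gives $\mathbb Ee_\tau=(I-D_\tau)\mathbb Ee_{\tau-1}+D_\tau u_\tau$, starting from $e_0=D_0u_0$. Iterating this and using (14), we find $C_\tau\mathbb Ee_{\tau-1}=\sum_{j=0}^{\tau-1}Q_{\tau,j}u_j$. The sum in (18) is therefore $\phi_i$, and (2) yields (11). $\square$

### C. Proof of Theorem 1: Infinite Coefficients

For $c\in\mathbb R^{p_k}$, let $f_{\tau,k}(c)=\mathbb E\|\hat w_{\tau,[k]}-c\|^2\in[0,\infty]$. Apply (6) to (15), conditionally on the earlier tasks, with $b=K(\hat w_{\tau-1,[k]}-c)$. All terms are nonnegative, so we may take expectations to obtain

$$\begin{aligned}
f_{\tau,k}(c)={}&(1-r_{\tau,k})f_{\tau-1,k}(c)+\frac{r_{\tau,k}}{K^2}\,\mathbb E\big\|(K-1)\hat w_{\tau-1,[k]}+w_{\tau,[k]}^*-Kc\big\|^2\\
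&+\frac{\gamma_{\tau,k}}{K^2}\Big(\sigma_\tau^2+\sum_{l\ne k}f_{\tau-1,l}\big(w_{\tau,[l]}^*\big)\Big).
\end{aligned}\tag{19}$$

The expectation in the second term is $\|w_\tau^*-c\|^2$ if $K=1$. Otherwise it is $(K-1)^2f_{\tau-1,k}(c')$, with $c'=(Kc-w_{\tau,[k]}^*)/(K-1)$. Thus (19) builds every $f_{\tau,k}$ from the initial functions $f_{0,k}(c)=\|c\|^2$ by sums and products of nonnegative quantities.

Now define a modified sequence of estimates. Whenever $\gamma_{\tau,k}=\infty$, multiply the term $A_{\tau,[k]}^+\xi_k$ in (15) by $\sqrt L/\|A_{\tau,[k]}^+\|_F$. This turns the last term of (13) into $s^2L$, so (6) and (7) hold for that update with $L$ in place of $\gamma$. Consequently, Appendix B shows that the modified sequence has error (11) with $L$ substituted. Its functions $f_{\tau,k}^L$ satisfy (19) with the same substitution.

Sums and products commute with nondecreasing limits in $[0,\infty]$. This includes the case $0\cdot\infty$, since a nonnegative nondecreasing family with limit zero is identically zero. Induction on $\tau$ in (19) therefore gives $f_{\tau,k}^L(c)\uparrow f_{\tau,k}(c)$ for all $k$ and $c$ as $L\to\infty$. Taking $\tau=t$ and $c=w_{i,[k]}^*$, and summing over $k$ and $i$, proves the theorem. $\square$

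Finally, if $\gamma_{\tau,k}=\infty$ and $\sigma_\tau>0$, then (19) gives $f_{\tau,k}\equiv\infty$. For $K\ge2$, the second term of (19) passes this on to every later task. This proves the claim in Section III-C.
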